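\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\er}{\operatorname{er}}
\newcommand{\Rp}{R_{\mathrm{PDF}}}

\begin{document}

\title{Secrecy capacity of orthogonal relay eavesdropper channels: counterexamples, and short proofs for three sub-classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Aggarwal, Sankar, Calderbank, and Poor on discrete memoryless relay eavesdropper channels with orthogonal components is re-examined. The theorem is false as stated, so no proof of it at full strength can be given. It consists of six inequalities. Two of them, the converses for an eavesdropper that hears one channel only, are proved here in full generality in a few lines. The other four are refuted by examples with binary inputs. A corrected theorem is then proved for channels whose source-relay link is unaffected by the relay's own input. Under this assumption, the secrecy capacity is determined for three sub-classes. In the first, the eavesdropper hears only that link. In the second, the relay's observation and encoding are deterministic, and the destination is less noisy than the eavesdropper on the channel that they share. In the third, the secrecy capacity of the link exceeds the logarithm of the size of the relay's input alphabet, and here the original statement holds in full. The only secrecy result used is the point-to-point wiretap theorem.
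\end{abstract}

\section{Introduction}

A relay can strengthen the path from a source to its destination, but everything sent to or by the relay may be overheard. Without a relay, the best rate of confidential communication was found by Wyner \cite{Wyner} for degraded channels and by Csisz\'ar and K\"orner \cite{CK} in general. Lai and El Gamal \cite{LEG} gave bounds for a channel with a relay and a separate eavesdropper, and showed that a relay can help even when it hears nothing of the message.

In a relay channel with orthogonal components, the source reaches the relay on one channel and shares a second channel with the relay to reach the destination. El Gamal and Zahedi \cite{EGZ} proved that \emph{partial decode-and-forward} (PDF) is optimal when secrecy is not required. Aggarwal, Sankar, Calderbank, and Poor \cite{ASCP} added an eavesdropper that hears the first channel (Case 1), the second (Case 2), or both (Case 3). Their main result, \cite[Theorem 4]{ASCP}, states the secrecy capacity in Cases 1 and 2, and an upper and a lower bound in Case 3.

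The aim of this paper was a simpler proof of that theorem. This aim cannot be met at full strength, because the theorem is false. Its expressions for Cases 1 and 2 turn out to equal the secrecy capacity of a single transmitter that controls both the source and relay inputs. This observation gives a very short proof of the two converses. It also shows that the expressions do not depend on the source-relay link at all, and they need not be achievable. Both bounds for Case 3 fail as well. Restricting each input to its own prefix channel does not repair either capacity formula.

We then prove a corrected theorem for an \emph{isolated} link, meaning one whose outputs do not depend on the relay's input. All the examples in \cite{ASCP} have this property. For isolated links we settle Case 1 completely, and Cases 2 and 3 under the further assumptions listed in Theorem~\ref{th:cap}. The method is to regard a whole block of relay operation as one use of an ordinary wiretap channel. As a result, the proofs need no random binning, list decoding, or equivocation computation beyond what is in the point-to-point theorem.

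We know of no earlier correction of \cite[Theorem 4]{ASCP}. The closest later work is that of Awan, Zaidi, and Vandendorpe \cite{AZV}, who replace the link by a private noiseless bit pipe. For that model, our PDF rate is a special case of their inner bound, and their inner and outer bounds do not meet in general. Lee and Khisti \cite{LK} study a degraded Gaussian diamond network. They observe that deterministic relays must receive their randomness over the links, so that the leakage is subtracted from every cut. The same effect underlies Theorem~\ref{th:cap}(b). Our converses use the two cuts of \cite{EGZ} and an inequality of Nair and Wang \cite{NW}. Treating a block as a single letter is a standard device.

Section~\ref{sec:model} fixes the model and states the claim of \cite{ASCP}. Section~\ref{sec:bounds} contains the bounds and the capacity results, Section~\ref{sec:ex} the counterexamples, and Section~\ref{sec:concl} what remains unsettled. The longer proofs are in the appendices.

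\section{Channel Models and Preliminaries}\label{sec:model}

\subsection{Discrete Memoryless Model}

All alphabets are finite and logarithms are binary. The source sends $(X_R,X_D)$ and the relay sends $X_2$. The relay receives $Y_1$, the destination $Y$, and the eavesdropper $Z=(Z_1,Z_2)$, which is written $Y_2=(Y_{2,1},Y_{2,2})$ in \cite{ASCP}. The channel is memoryless with law
\begin{equation}
p(y_1,z_1|x_R,x_2)\,p(y,z_2|x_D,x_2).
\end{equation}
We call the first factor the \emph{link} and the second the \emph{main channel}. Throughout, $X=(X_D,X_2)$ denotes the input of the main channel. In Case 1, $Z_2$ is constant, in Case 2, $Z_1$ is constant, and Case 3 is unrestricted. (In \cite{ASCP} the unused output is independent noise, which is equivalent.)

As in \cite[Section II-A]{ASCP}, a code has a uniform message $W$, a stochastic source encoder, deterministic relay functions $X_{2,i}=f_i(Y_1^{i-1})$, and a decoder that sees $Y^n$. The secrecy capacity $C_s$ is the supremum of the rates at which the error probability and $\frac1n I(W;Z^n)$ can both be made to vanish.

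\begin{definition}
The link is \emph{isolated} if $p(y_1,z_1|x_R,x_2)=p(y_1,z_1|x_R)$.
\end{definition}

\begin{definition}
The output $Y$ is \emph{less noisy} than $Z_2$ if $I(V;Y)\ge I(V;Z_2)$ whenever $V\to X\to(Y,Z_2)$. This holds, in particular, if $Z_2$ is a stochastically degraded version of $Y$.
\end{definition}

\begin{definition}
A \emph{strategy} of length $n$ consists of relay functions $f_1,\dots,f_n$ and a joint law for $(T,X_R^n,X_D^n)$, where $T$ is any finite random variable held by the source. Its \emph{advantage} is
\[
\Delta=I(T;Y^n)-I(T;Z^n).
\]
\end{definition}

No encoder observes the outputs of the main channel. Hence, for every strategy,
\begin{equation}\label{eq:nofb}
p(y^n,z_2^n\,|\,t,x_R^n,y_1^n,z_1^n,x^n)=\prod_{i=1}^n p(y_i,z_{2,i}|x_i).
\end{equation}
If the link is isolated, we also have $p(y_1^n,z_1^n|t,x_R^n)=\prod_i p(y_{1,i},z_{1,i}|x_{R,i})$.

\subsection{The Wiretap Theorem}

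\begin{proposition}[\cite{CK}]\label{pr:ck}
The secrecy capacity of a point-to-point discrete memoryless wiretap channel $p(\tilde y,\tilde z|\tilde x)$ is
\[
S=\max_{V\to\tilde X\to(\tilde Y,\tilde Z)}\,[I(V;\tilde Y)-I(V;\tilde Z)].
\]
\end{proposition}

We use two consequences. First, $n$ uses of the channel form a wiretap channel whose secrecy capacity is $nS$ by the operational definition. Applying the proposition to that channel gives
\begin{equation}\label{eq:nletter}
I(T;\tilde Y^n)-I(T;\tilde Z^n)\le nS
\qquad\text{whenever } T\to\tilde X^n\to(\tilde Y^n,\tilde Z^n).
\end{equation}

\begin{remark}\label{rm:exp}
Second, if $0<r<S$, there are codes with at least $2^{nr}$ messages whose error probability is $o(1)$ and whose leakage is $o(n)$, uniformly over all laws of the message $A$. Indeed, start from a code of rate between $r$ and $S$, and let $P$ be the law of $\tilde Z^n$ under a uniform message. The leakage is the average over $a$ of $d_a=D(P_{\tilde Z^n|A=a}\|P)$. Delete each message whose error probability or whose $d_a$ exceeds three times the respective average. At least a third of the messages survive, and $I(A;\tilde Z^n)\le\sum_a p(a)d_a=o(n)$ for every law on the survivors. For $r=0$, a single message suffices, whatever the value of $S$.
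\end{remark}

Let $S_1$ be the secrecy capacity of the link, when it is isolated. Let $S_2$ be that of the main channel when one transmitter controls all of $X$. Thus
\begin{align}
S_1&=\max_{p(v,x_R)}[I(V;Y_1)-I(V;Z_1)],&
S_2&=\max_{p(v,x)}[I(V;Y)-I(V;Z_2)].
\end{align}

\begin{lemma}\label{le:block}
$C_s=\sup\Delta/n$, where the supremum is over all strategies of all lengths $n$.
\end{lemma}

\begin{IEEEproof}
A code is a strategy with $T=W$. For reliable and secure codes of rate $R$, Fano's inequality gives $\Delta\ge nR-o(n)$. Conversely, repeat a given strategy in consecutive blocks, with the relay starting afresh in each. This creates a memoryless wiretap channel from $T$ to $(Y^n,Z^n)$ whose input is chosen by the source alone. By Proposition~\ref{pr:ck}, it carries at least $\Delta$ secret bits per block.
\end{IEEEproof}

\subsection{The Claim Under Study}

Put $\mu=\min\{I(V_DV_R;YY_1|V_2U),\,I(V_DV_2;Y|U)\}$ and
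\begin{align*}
F_1&=\max\,[\mu-I(V_R;Z|U)]^+,\\
F_2&=\max\,[\mu-I(V_DV_2;Z|U)]^+,\\
F_3&=\max\,[\mu-I(V_RV_DV_2;Z|U)]^+,\\
L_3&=\max\,[\mu-I(V_R;Z|V_2U)-I(V_DV_2;Z|U)]^+,
\end{align*}
where $a^+=\max(a,0)$ and the maxima are over all laws with
\begin{equation}\label{eq:chain}
U\to(V_R,V_D,V_2)\to(X_R,X_D,X_2)\to(Y,Y_1,Z).
\end{equation}
Theorem 4 of \cite{ASCP} asserts that
\begin{equation}\label{eq:claim}
\text{Case 1: } C_s=F_1,\qquad
\text{Case 2: } C_s=F_2,\qquad
\text{Case 3: } L_3\le C_s\le F_3.
\end{equation}

\section{Discrete Memoryless Channel: Outer and Inner Bounds}\label{sec:bounds}

We begin with the part of \eqref{eq:claim} that holds without further assumptions.

\begin{theorem}\label{th:outer}
In all three cases, $C_s\le S_2$. Moreover, $F_1=S_2$ in Case 1 and $F_2=S_2$ in Case 2, so the converses claimed for these two cases hold. In Case 3, $F_3\le S_2$ and $L_3\le S_2$, and $F_3=S_2$ if the link is isolated.
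\end{theorem}

\begin{IEEEproof}
By \eqref{eq:nofb} and \eqref{eq:nletter}, every strategy has $\Delta\le I(T;Y^n)-I(T;Z_2^n)\le nS_2$. Hence $C_s\le S_2$.

Put $V=(V_D,V_2)$. In its own case, each of the four bracketed expressions is at most $I(V;Y|U)-I(V;Z_2|U)$. This is an average over $u$ of quantities that are at most $S_2$.

For the reverse inequalities, let $U,V_R,V_2,X_R$ be constant and let $(V_D,X)$ attain $S_2$. Then $\mu=I(V_D;Y)$. The subtracted term equals $I(V_D;Z_2)$ in Case 1, where both are zero, and in Case 2. It does so also in Case 3 with an isolated link, because $Z_1$ is then independent of $(V_D,Z_2)$.
\end{IEEEproof}

The rest of \eqref{eq:claim} does not hold in general.

\begin{theorem}\label{th:false}
Each of the following inequalities fails for some channel: $C_s\ge F_1$ in Case 1, $C_s\ge F_2$ in Case 2, $C_s\ge L_3$ in Case 3, and $C_s\le F_3$ in Case 3.
\end{theorem}

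\begin{IEEEproof}
Example~\ref{ex:cut} refutes the first three and Example~\ref{ex:fb} the fourth.
\end{IEEEproof}

A correct formula has to account for the link. For an isolated link, define
\begin{equation}\label{eq:pdf}
\Rp=\max_{p(u,x)}\Big[\min\{S_1+I(X_D;Y|X_2U),\ I(X;Y|U)\}-I(X;Z_2|U)\Big],
\end{equation}
where $U\to X\to(Y,Z_2)$. The objective is the minimum of two averages of continuous functions of $p(x|u)$. By the Fenchel--Eggleston--Carath\'eodory theorem \cite[Appendix A]{EGK}, a binary $U$ therefore suffices and the maximum is attained.

\begin{theorem}\label{th:inner}
If the link is isolated, then $C_s\ge\Rp$ in all three cases. If in addition $S_1>\log|\mathcal X_2|$, then $C_s\ge S_2$.
\end{theorem}

\begin{IEEEproof}
The source uses a wiretap code on the link to tell the relay, one block ahead, what to transmit. Lemma~\ref{le:block} then provides secrecy on the main channel. The details are in Appendix~\ref{ap:inner}.
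\end{IEEEproof}

These inner bounds are tight for three sub-classes.

\begin{theorem}\label{th:cap}
Suppose that the link is isolated.
\begin{enumerate}
\item[(a)] In Case 1,
\begin{equation}\label{eq:case1}
C_s=\max_{p(x_D,x_2)}\min\{S_1+I(X_D;Y|X_2),\ I(X_DX_2;Y)\}.
\end{equation}
\item[(b)] In Cases 2 and 3, if $Y_1$ is a function of $X_R$ and $Y$ is less noisy than $Z_2$, then $C_s=\Rp$. Here it matters that the relay functions are deterministic.
\item[(c)] In all three cases, if $S_1>\log|\mathcal X_2|$, then $C_s=S_2$ and \eqref{eq:claim} holds.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Achievability is Theorem~\ref{th:inner}, with $U$ constant for (a). The converses for (a) and (b) are in Appendix~\ref{ap:conv}. The rest of (c) follows from Theorem~\ref{th:outer}.
\end{IEEEproof}

\begin{remark}
In Case 1, $F_1=\max I(X;Y)$. Comparison with \eqref{eq:case1} shows that, for an isolated link, $C_s=F_1$ if and only if some input law that maximizes $I(X;Y)$ satisfies $I(X_2;Y)\le S_1$.
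\end{remark}

\begin{remark}\label{rm:coins}
Two examples in \cite{ASCP} let the relay toss coins, although the definition of a code there does not. Allowing private randomness $\Omega$ at the relay affects only Theorem~\ref{th:cap}(b). The other upper bounds are proved in the same way with $(Y_1^n,\Omega)$ in place of $Y_1^n$, and all the counterexamples below remain valid.
\end{remark}

\section{Examples}\label{sec:ex}

Signals that are not mentioned are constant, and inputs are binary unless stated otherwise. We write $\er(A)$ for a symbol that equals $A$ with probability $1/2$ and is erased otherwise. Erasures are independent of one another and of the current inputs. In particular, $I(V;\er(A)|Q)=\frac12I(V;A|Q)$ for auxiliary variables $V,Q$ as in \eqref{eq:chain}.

\begin{example}\label{ex:cut}
Let $Y=X_2$. Since $Z$ is constant, this channel belongs to all three cases. The relay hears nothing, so $Y^n$ is independent of the message and $C_s=0$. Now take $V_D=X_2$ uniform and $U,V_R,V_2$ constant. This law satisfies \eqref{eq:chain}, gives $\mu=1$, and makes every subtracted term zero. Hence $F_1=F_2=L_3=1$.
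\end{example}

The faulty step in \cite{ASCP} is the insertion of a prefix channel $p(x_R,x_D,x_2|v_R,v_D,v_2)$. Such a channel lets the relay's input depend on symbols that only the source knows. The Case 3 upper bound fails for a different reason: the relay may learn what the eavesdropper has missed. That feedback can create secrecy is an idea going back to Maurer \cite{Maurer}.

\begin{example}\label{ex:fb}
Let
\[
Z_1=\er(X_2),\qquad Y_1=(X_R,Z_1),\qquad Y=(\er(X_2),X_D),\qquad Z_2=X_D,
\]
with independent erasures in $Z_1$ and $Y$. Given the inputs, $Y$ and $Z$ have the same law. Therefore $\mu\le I(V_DV_2;Y|U)=I(V_DV_2;Z|U)$, and $F_3=0$.

Consider the following strategy of length three, with $X_D=0$ throughout. The source draws independent fair bits $K$ and $T$ and sends them to the relay at times 1 and 2. The relay sends $0$ at time 1 and $K$ at time 2. At time 3 it sends $T\oplus K$ if the eavesdropper's copy of $K$ was erased, and $0$ otherwise.

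Given its erasure pattern, the eavesdropper sees at most one of $K$ and $T\oplus K$, so $I(T;Z^3)=0$. The destination receives the relay symbols $0,1$ unerased at times $2,3$ with probability $0$ if $T=0$, and with probability $1/16$ if $T=1$. So $I(T;Y^3)>0$, and Lemma~\ref{le:block} gives $C_s>0=F_3$.
\end{example}

The converse in \cite{ASCP} places the eavesdropper's future outputs in $U$. In Example~\ref{ex:fb} these depend on its current output through the relay, so the chain \eqref{eq:chain} is violated.

One might try to rescue the two capacity formulas by giving each input its own prefix channel, that is, by allowing only laws of the form
\begin{equation}\label{eq:sep}
p(u,v_R,v_D,v_2)\,p(x_R|v_R)\,p(x_D|v_D)\,p(x_2|v_2).
\end{equation}
Let $F_1'$ and $F_2'$ be the resulting maxima. The next two examples show that neither is the secrecy capacity in general.

\begin{example}\label{ex:sep1}
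In Case 1, $F_1'$ can err in either direction. First let $Y_1=X_R$ and $Y=Z_1=X_2$. The eavesdropper sees what the destination sees, so $C_s=0$. Independent uniform $V_R=X_R$ and $V_2=X_2$ give $F_1'=1$.

Next let $X_R\in\{0,1\}^2$, $Y_1=X_R$, $Z_1=\er(X_R)$, and $Y=X_2$. Here $S_1=1$, so $C_s=1$ by \eqref{eq:case1}. For a law of the form \eqref{eq:sep}, put $a=I(V_R;X_R|U)$. Then
\[
I(V_DV_R;YY_1|V_2U)=H(X_R|V_2U)-H(X_R|V_R)\le a,
\]
and hence $\mu-I(V_R;Z|U)\le\min\{a,1\}-a/2\le1/2$. Thus $F_1'\le1/2<C_s$.
\end{example}

The last example is a simple instance of noise forwarding \cite{LEG,Tang}.

\begin{example}\label{ex:sep2}
In Case 2, let $Y_1$ be a fair coin independent of the inputs. Put $B=X_D\oplus X_2$ and
\[
Y=(B,\er(X_2)),\qquad Z_2=\er(B).
\]
For a law of the form \eqref{eq:sep},
\begin{align*}
\mu&\le I(V_D;Y|V_2U)=\tfrac12I(V_D;B|V_2U)+\tfrac12I(V_D;X_DX_2|V_2U),\\
I(V_DV_2;Z|U)&\ge I(V_D;Z_2|V_2U)=\tfrac12I(V_D;B|V_2U).
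\end{align*}
Since $I(V_D;X_DX_2|V_2U)=I(V_D;X_D|X_2V_2U)\le1$, we get $F_2'\le1/2$.

Now let $n=2m+1$. Both nodes send $0$ at time 1. The source then sends $2m$ independent fair bits, which form $T$. The relay sends the coin $Y_{1,2j-1}$ at both times $2j$ and $2j+1$. In each such pair of times, the destination learns both source bits unless both copies of the coin are erased, in which event it learns only their sum. It thus gains $7/4$ bits on average. The eavesdropper learns the sum if neither of its symbols is erased, and nothing otherwise, so it gains $1/4$ bit. Hence $\Delta=3m/2$, and letting $m\to\infty$ gives $C_s\ge3/4>F_2'$.

In this example the link is isolated, $S_1=0$, and $Z_2$ is stochastically degraded with respect to $Y$. The bounds above with $V_D=X_D$ and $V_2=X_2$ give $\Rp\le1/2$. So the assumption on $Y_1$ in Theorem~\ref{th:cap}(b) cannot be dropped.
\end{example}

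\section{Conclusions}\label{sec:concl}

Of the six inequalities in \cite[Theorem 4]{ASCP}, exactly two hold for all channels, and both are the bound obtained by merging the source with the relay. For an isolated link, we have found the secrecy capacity in Case 1, and in Cases 2 and 3 under the assumptions of Theorem~\ref{th:cap}(b) or (c).

We have not found a single-letter formula for links that are not isolated, or for Cases 2 and 3 in general. When $Y_1$ is pure noise, the relay in Case 2 acts as a helping interferer \cite{Tang}, a problem for which we know of no general solution. The Gaussian results of \cite{ASCP} have not been treated here.

\appendices

\section{Proof of Theorem~\ref{th:inner}}\label{ap:inner}

Both bounds come from the following lemma.

\begin{lemma}\label{le:pipe}
Let the link be isolated, and let $r=0$ or $0<r<S_1$. For each $n$, let $(G,X^n)$ be finite random variables such that $X_2^n$ takes at most $2^{nr}$ values. Let $(Y^n,Z_2^n)$ result from sending $X^n$ through the main channel. Then
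\[
C_s\ge\liminf_{n\to\infty}\tfrac1n\,[I(G;Y^n)-I(G;Z_2^n)].
\]
\end{lemma}

\begin{IEEEproof}
Let $A$ index the value of $X_2^n$. Fix $m$, and use blocks $0,\dots,m$ of length $n$, so that the total length is $N=(m+1)n$. The source draws $m$ independent copies of $(G,A,X^n)$ and sets $T=(G_1,\dots,G_m)$. In block $j-1$ it sends $A_j$ over the link with the code of Remark~\ref{rm:exp}. In block $j$ it sends the $j$th copy of $X_D^n$, while the relay sends the sequence indexed by its estimate of $A_j$. Unused inputs are fixed symbols.

Consider first an ideal system in which the relay is handed the true $A_j$. The $m$ copies, together with the outputs that they produce, are then independent, and the remaining outputs are independent noise. Within one copy, let $Z_1^n$ be the eavesdropper's output from the link block that carries $A$. Since the link is isolated, $(G,Z_2^n)\to A\to Z_1^n$, and so
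\[
I(G;Z_1^nZ_2^n)\le I(G;Z_2^n)+I(A;Z_1^n)=I(G;Z_2^n)+o(n).
\]
The advantage of the ideal system is therefore at least $m[I(G;Y^n)-I(G;Z_2^n)]-o(n)$.

Couple the real and ideal systems so that their outputs agree unless the relay makes a decoding error. For fixed $m$, this event has probability $\delta_n\to0$. If $\bar Y^N$ is the ideal output, Fano's inequality gives
\[
|I(T;Y^N)-I(T;\bar Y^N)|\le\max\{H(Y^N|\bar Y^N),H(\bar Y^N|Y^N)\}\le1+\delta_nN\log|\mathcal Y|=o(n),
\]
and likewise for $Z^N$. So the same lower bound holds for the real advantage. Apply Lemma~\ref{le:block}, let $n\to\infty$, and then let $m\to\infty$.
\end{IEEEproof}

\subsection{The Bound $C_s\ge S_2$}

Suppose that $S_1>\log|\mathcal X_2|$. Let $(V^n,X^n)$ be i.i.d.\ with a law attaining $S_2$, and apply Lemma~\ref{le:pipe} with $G=V^n$ and $r=\log|\mathcal X_2|$.

\subsection{The Bound $C_s\ge\Rp$}

Fix $p(u,x)$ and $0<\epsilon<1$, and put $r=(1-\epsilon)\min\{S_1,I(X_2;Y|U)\}$. Let $\mathcal C$ consist of an i.i.d.\ sequence $U^n$ and $\lfloor2^{nr}\rfloor$ codewords drawn conditionally independently from $\prod_ip(x_{2,i}|U_i)$. Let $X_2^n$ be the codeword with a uniform index $A$, and draw $X_D^n$ from $\prod_ip(x_{D,i}|X_{2,i},U_i)$.

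Either $r=0$ or $r<I(X_2;Y|U)$. By the ordinary random coding theorem with a time-sharing sequence (the packing lemma, \cite[Lemma 3.1]{EGK}), $A$ can then be decoded from $(Y^n,\mathcal C)$ with vanishing error probability. Hence
\begin{align*}
I(X^n;Y^n|\mathcal C)&=I(A;Y^n|\mathcal C)+I(X_D^n;Y^n|A\,\mathcal C)
=nr+nI(X_D;Y|X_2U)-o(n),\\
I(X^n;Z_2^n|\mathcal C)&\le\sum_i[H(Z_{2,i}|U_i)-H(Z_{2,i}|X_i)]=nI(X;Z_2|U).
\end{align*}
Fix a value of $\mathcal C$ for which the difference of the two mutual informations is at least its average. Lemma~\ref{le:pipe} with $G=X^n$ gives
\[
C_s\ge r+I(X_D;Y|X_2U)-I(X;Z_2|U).
\]
As $\epsilon\to0$, the right side tends to the objective in \eqref{eq:pdf}.

\section{Converses for Theorem~\ref{th:cap}}\label{ap:conv}

Fix a strategy of length $n$. By Lemma~\ref{le:block}, it is enough to bound $\Delta/n$. Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else, and put $(X,Y,Z_2)=(X_J,Y_J,Z_{2,J})$.

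\subsection{Part (a)}

By \eqref{eq:nofb}, $\Delta\le I(T;Y^n)\le\sum_iI(X_i;Y_i)\le nI(X;Y)$. For the other cut, give $Y_1^n$ to the destination:
\begin{align*}
\Delta&\le[I(T;Y_1^n)-I(T;Z_1^n)]+I(T;Y^n|Y_1^n)\\
&\le nS_1+\sum_i[H(Y_i|X_{2,i})-H(Y_i|X_i)]\\
&\le nS_1+nI(X_D;Y|X_2).
\end{align*}
The second line uses \eqref{eq:nletter} for the isolated link, the fact that $X_2^n$ is a function of $Y_1^n$, and \eqref{eq:nofb}. The two bounds together give the converse for \eqref{eq:case1}.

\subsection{Part (b)}

We need the following form of an inequality of Nair and Wang \cite{NW}.

\begin{lemma}\label{le:ln}
Let $Y$ be less noisy than $Z_2$. If $(V,Q)\to X^k\to(Y^k,Z_2^k)$ through $k$ independent uses of the main channel, then $I(V;Y^k|Q)\ge I(V;Z_2^k|Q)$.
\end{lemma}

\begin{IEEEproof}
Put $Q_j=(Q,Y^{j-1},Z_{2,j+1}^k)$. Exchanging one output at a time gives
\[
I(V;Y^k|Q)-I(V;Z_2^k|Q)=\sum_{j=1}^k[I(V;Y_j|Q_j)-I(V;Z_{2,j}|Q_j)].
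\]
Given any value of $Q_j$, we have $V\to X_j\to(Y_j,Z_{2,j})$ through the main channel. So each term is nonnegative.
\end{IEEEproof}

In each use of this lemma below, its hypothesis follows from \eqref{eq:nofb}. Giving $Z_1^n$ to the destination, we obtain
\begin{align}
\Delta&\le I(T;Y^n|Z_1^n)-I(T;Z_2^n|Z_1^n)\nonumber\\
&=I(X^n;Y^n|Z_1^n)-I(X^n;Z_2^n|Z_1^n)-\big[I(X^n;Y^n|TZ_1^n)-I(X^n;Z_2^n|TZ_1^n)\big]\nonumber\\
&\le I(X^n;Y^n|Z_1^n)-I(X^n;Z_2^n|Z_1^n),\label{eq:b0}
\end{align}
because the bracket is nonnegative by Lemma~\ref{le:ln}. Put $U_i=(Z_1^n,Z_2^{i-1})$ and $U=(J,U_J)$. By \eqref{eq:nofb}, $U\to X\to(Y,Z_2)$ and
\begin{equation}\label{eq:b1}
I(X^n;Z_2^n|Z_1^n)=\sum_i[H(Z_{2,i}|U_i)-H(Z_{2,i}|X_i)]=nI(X;Z_2|U).
\end{equation}

Apply Lemma~\ref{le:ln} with $k=i-1$ and $V=Y_i$, first with $Q=Z_1^n$ and then with $Q=(X_{2,i},Z_1^n)$. This gives
\[
H(Y_i|Z_1^nY^{i-1})\le H(Y_i|U_i),\qquad
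H(Y_i|X_{2,i}Z_1^nY^{i-1})\le H(Y_i|X_{2,i}U_i).
\]
Subtracting $H(Y_i|X_i)$ and summing over $i$, we get
\begin{align}
I(X^n;Y^n|Z_1^n)&\le nI(X;Y|U),\label{eq:b2}\\
I(X_D^n;Y^n|X_2^nZ_1^n)&\le nI(X_D;Y|X_2U).\label{eq:b3}
\end{align}

Finally, $X_2^n$ is a function of $Y_1^n$, which is a function of $X_R^n$. We may therefore apply \eqref{eq:nletter} to the link with $Y_1^n$ in the role of $T$:
\begin{equation}\label{eq:b4}
I(X_2^n;Y^n|Z_1^n)\le H(Y_1^n|Z_1^n)=I(Y_1^n;Y_1^n)-I(Y_1^n;Z_1^n)\le nS_1.
\end{equation}
Adding \eqref{eq:b3} and \eqref{eq:b4} gives $I(X^n;Y^n|Z_1^n)\le n[S_1+I(X_D;Y|X_2U)]$. Substituting this bound, \eqref{eq:b2}, and \eqref{eq:b1} into \eqref{eq:b0} yields $\Delta/n\le\Rp$.

\end{document}
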